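\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\biboptions{numbers,sort&compress}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{assumption}{Assumption}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{proof}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Regret Bound for Privacy-Preserving Distributed Online Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Zhou and Li that distributed online mirror descent with Laplace noise has regret $O(\sqrt{T})$ for smooth nonconvex costs over $B$-strongly connected networks. We prove it for the same algorithm and under the same assumptions from two elementary inequalities. The first describes one noisy mirror step. The second shows that the sum of the pairwise distances between the nodes pays for the lengths of the communication links. Both telescope, so the proof needs no products of weight matrices and no convergence rate for consensus. The resulting constants are polynomial in the network parameters, whereas the original ones are exponential. We also show that two terms of the coefficient of $\sqrt{T}$ stated by Zhou and Li each lack a factor. Our bound implies theirs with these factors restored, and two examples show that the factors are necessary.
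\end{abstract}

\begin{keyword}
Distributed online optimization \sep mirror descent \sep differential privacy \sep nonconvex costs \sep regret.
\end{keyword}

\end{frontmatter}

\section{Introduction}

In distributed online optimization, the nodes of a network face private, time-varying costs, and each node is judged by how its decisions perform on the sum of all the costs. Shahrampour and Jadbabaie (\cite{SJ}) analyzed distributed mirror descent for convex costs. Lu and Wang (\cite{LW}) treated nonconvex costs through a regret based on first-order optimality. Yuan et al.\ (\cite{YLH}) added differential privacy for strongly convex costs. Zhou and Li (\cite{ZL}) combined privacy, nonconvex costs and time-varying digraphs. Their main result, \cite[Theorem 2]{ZL}, bounds the regret of every node by $O(\sqrt{T})$.

Most of the work in such a theorem goes into bounding the disagreement between the nodes. The standard method, used in \cite{SJ,ZL} and presented in the monograph of Yuan et al.\ (\cite{YPS}), expands each decision and the network average in products of weight matrices. It then applies a geometric convergence estimate for these products and sums the resulting convolutions. For time-varying graphs this estimate is a theorem in its own right. Nedi\'c and Ozdaglar (\cite{NO}) proved the version used in \cite{ZL}, whose constants are exponential in the number of nodes. Nedi\'c et al.\ (\cite{NOOT}) obtained polynomial constants by combining a variance identity with a sorting and cut argument.

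The regret, however, involves only the disagreement summed over time, and we bound this sum directly. Table \ref{tab} compares the two proofs. The contributions of this paper are the following.

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs of the regret bound.}\label{tab}
\begin{tabular}{l|c|c}
\hline
 & \cite{ZL} & this paper\\ \hline
Lemmas used & five, two of them quoted & two, both proved\\
Convergence of matrix products & quoted from \cite{NO} & not used\\
Network average and its drift & estimated & not used\\
Noise terms & carried throughout & removed in one step\\
Network constant & exponential & polynomial\\ \hline
\end{tabular}
\end{table}

We bound the accumulated disagreement of an arbitrary perturbed averaging process using only the triangle inequality (Lemma \ref{lem:net}). We also show that one inequality for the noisy mirror step, evaluated at two points, controls both the local regret and the size of the perturbation (Lemma \ref{lem:step}). The regret bound follows by adding up (Theorem \ref{thm:regret}). The whole argument is in Section \ref{sec:regret} and quotes no result from the literature.

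The coefficient of $\sqrt{T}$ printed in \cite{ZL} cannot be proved, because it is too small in two places. Our bound implies the printed one after a factor is inserted in each place (Corollary \ref{cor}), and both factors are necessary up to absolute constants (Examples \ref{ex1} and \ref{ex2}).

Several ideas are borrowed. The three-point estimate and the telescoping of Bregman divergences are the usual tools of mirror descent (\cite{BT}). The splitting of the regret into a local part and a disagreement part, and the use of smoothness to average out the noise, follow \cite{ZL}. The potential in Lemma \ref{lem:net} is a multiple of Gini's mean difference. For scalars its monotonicity under doubly stochastic matrices is classical (\cite{MOA}), and Cao (\cite{Cao}) studied its decay under repeated averaging. Chrobak et al.\ (\cite{CKPV}) used the same quantity to pay for the movement of servers. The closest precedents of Lemma \ref{lem:net} that we know are the variance identity \cite[Lemma 1]{NOOT} and the bounds on total link length of Hendrickx and Tsitsiklis (\cite{HT}), Chazelle (\cite{Ch}), and Chazelle and Karntikoon (\cite{CK}). The latter bounds concern unperturbed dynamics and treat one coordinate at a time. Double stochasticity lets us handle perturbed vectors directly.

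Section 2 states the problem and Section 3 recalls the algorithm. Section 4 proves the privacy and regret guarantees. Section 5 compares the constants with those of \cite{ZL}, and Section 6 concludes.

Notations: $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean norm and the 1-norm. Sums over node indices run from $1$ to $N$. We write $\xi\sim Lap(\sigma)$ if the coordinates of $\xi\in\R^d$ are independent with density $e^{-|r|/\sigma}/(2\sigma)$. In that case $\E[\xi]=0$ and $\E\|\xi\|^2=2d\sigma^2$.

\section{Preliminaries and Problem Description}

The setting is that of \cite{ZL}.

\subsection{Graph theory}

At time $t\ge1$, the nodes $V=\{1,\dots,N\}$, $N\ge2$, communicate over a digraph $G(t)$ with edge set $E(t)$ and weight matrix $A(t)=(a_{ij}(t))$. For a fixed $a\in(0,1)$, we have $a_{ij}(t)\ge a$ if $(j,i)\in E(t)$, and $a_{ij}(t)=0$ otherwise. Every node is its own neighbor, that is, $(i,i)\in E(t)$. This convention is implicit in \cite{ZL}, where the neighborhoods of $i$ contain $i$ and the estimate quoted from \cite{NO} requires it. We call the sets $\{(m-1)B+1,\dots,mB\}$, $m\ge1$, \emph{blocks}. The network is \emph{$B$-strongly connected} if $(V,\bigcup_{t\in I}E(t))$ is strongly connected for every block $I$.

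\subsection{Problem description}

Node $i$ has a fixed sequence of costs $f_t^i:\R^d\to\R$, $t=1,\dots,T$, which need not be convex. At time $t$ it chooses a decision $x_t^i$ in a set $\Omega$.

\begin{assumption}\label{A1}
The network is $B$-strongly connected, and all rows and columns of every $A(t)$ sum to $1$.
\end{assumption}

\begin{assumption}\label{A2}
$\Omega\subseteq\R^d$ is compact and convex.
\end{assumption}

\begin{assumption}\label{A3}
Every $f_t^i$ has a $\beta$-Lipschitz gradient.
\end{assumption}

Let $\eta$ be an upper bound for the diameter of $\Omega$, and let $\theta$ be an upper bound for all $\|\nabla f_t^i\|$ on $\Omega$.

\begin{definition}
(\cite{ZL}) The regret of node $i$ is
\[
\E[R_T^i]=\max_{x\in\Omega}\ \E\Big[\sum_{t=1}^T\sum_j\langle\nabla f_t^j(x_t^i),\,x_t^i-x\rangle\Big].
\]
\end{definition}

\section{Algorithm Description}

Let $\varphi:\R^d\to\R$ be differentiable and $\omega$-strongly convex, with Bregman divergence $D(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$.

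\begin{assumption}\label{A4}
For each $x\in\Omega$, the function $D(x,\cdot)$ is (i) convex, and (ii) differentiable with
\[
D(x,y+\zeta)\le D(x,y)+\langle\nabla_yD(x,y),\zeta\rangle+\frac M2\|\zeta\|^2,\qquad y,\zeta\in\R^d.
\]
\end{assumption}

The gradient of $D(x,\cdot)$ vanishes at its minimizer $x$. Hence strong convexity and Assumption \ref{A4}(ii) give
\begin{equation}\label{eq:D}
\frac\omega2\|x-y\|^2\le D(x,y)\le\frac M2\|x-y\|^2,\qquad x\in\Omega,\ y\in\R^d.
\end{equation}

The algorithm DPDO-NC of \cite{ZL} starts from $x_1^1,\dots,x_1^N\in\Omega$. At time $t$, node $j$ broadcasts $q_t^j=x_t^j+\xi_t^j$, where the noises $\xi_t^j\sim Lap(\sigma_t)$ are independent of each other and of the initial decisions. With $g_t^i=\nabla f_t^i(x_t^i)$, node $i$ then computes
\begin{equation}\label{eq:alg}
z_t^i=\sum_ja_{ij}(t)q_t^j,\qquad
x_{t+1}^i=\arg\min_{x\in\Omega}\big\{D(x,z_t^i)+\alpha_t\langle g_t^i,x\rangle\big\}.
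\end{equation}
For a privacy parameter $\epsilon>0$, the step size and the noise scale are
\begin{equation}\label{eq:par}
\alpha_t=\frac1{N\sqrt t},\qquad \sigma_t=\frac{2\sqrt d\,\alpha_t\theta}{\omega\epsilon}.
\end{equation}
The minimizer in (\ref{eq:alg}) satisfies the optimality condition
\begin{equation}\label{eq:opt}
\langle\alpha_tg_t^i+\nabla\varphi(x_{t+1}^i)-\nabla\varphi(z_t^i),\,u-x_{t+1}^i\rangle\ge0,\qquad u\in\Omega.
\end{equation}

\section{Algorithm Analyses}

Let $X_t$ and $Q_t$ be the vectors in $\R^{Nd}$ obtained by stacking the $x_t^i$ and the $q_t^i$. The two subsections below are independent of each other.

\subsection{Differential privacy analysis}

For completeness we include the privacy guarantee, which is the standard argument for the Laplace mechanism (\cite{DMNS,HMV}). Two families of costs, both with gradient bound $\theta$, are \emph{adjacent} if they differ at one node only. An observation is \emph{$\epsilon$-differentially private} if passing to an adjacent family multiplies the probability of any of its events by at most $e^\epsilon$. Given $X_1$ and $Q_1,\dots,Q_{t-1}$, the costs determine $X_t$. The \emph{sensitivity} $\Delta(t)$ is the supremum of $\|X_t-X_t'\|_1$ over these data and over adjacent families, where primes refer to the second family. In particular $\Delta(1)=0$.

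\begin{lemma}\label{lem:sens}
Under Assumption \ref{A2}, $\Delta(t+1)\le2\sqrt d\,\alpha_t\theta/\omega$.
\end{lemma}

\begin{proof}
The two runs have the same points $z_s^j$, $s\le t$, so their decisions differ only at the node $i$ whose costs differ. Let $x,x'$ be its two decisions at time $t+1$. Adding (\ref{eq:opt}) for $x$ with $u=x'$ to (\ref{eq:opt}) for $x'$ with $u=x$ gives
\[
\omega\|x-x'\|^2\le\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle\le2\alpha_t\theta\|x-x'\|.
\]
The claim follows from $\|x-x'\|_1\le\sqrt d\,\|x-x'\|$. \qed
\end{proof}

\begin{theorem}\label{thm:privacy}
Let Assumption \ref{A2} hold and let $\sigma_t>0$ be arbitrary. Given the earlier messages, $Q_t$ is $\epsilon$-differentially private whenever $\sigma_t\ge\Delta(t)/\epsilon$. The sequence $(Q_1,\dots,Q_T)$ is $\hat\epsilon$-differentially private with $\hat\epsilon=\sum_{t=1}^T\Delta(t)/\sigma_t$.
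\end{theorem}

\begin{proof}
The conditional density of $Q_t$ is $(2\sigma_t)^{-Nd}\exp(-\|Q_t-X_t\|_1/\sigma_t)$. Replacing $X_t$ by $X_t'$ multiplies it by at most $\exp(\Delta(t)/\sigma_t)$. The joint density is the product of the conditional ones. \qed
\end{proof}

\begin{remark}
Lemma \ref{lem:sens} bounds $\Delta(t+1)$, whereas \cite[Lemma 1]{ZL} is stated for $\Delta(t)$. With (\ref{eq:par}), the level certified at time $t\ge2$ is therefore $\epsilon\sqrt{t/(t-1)}$. Running the algorithm with $\epsilon/\sqrt2$ gives level $\epsilon$ at every time.
\end{remark}

\subsection{Regret analysis}\label{sec:regret}

Denote
\[
y_t^i=\sum_ja_{ij}(t)x_t^j,\qquad
\delta_t=\max_{i,j}\|x_t^i-x_t^j\|,\qquad
\Gamma_t=\sum_{i,j}\|x_t^i-x_t^j\|,
\]
\[
\Theta=\theta\sqrt{1+\frac{8d^2M}{\omega\epsilon^2}},
\]
and let $\E_t$ be the expectation given $X_t$. Unlike $z_t^i$, the noiseless average $y_t^i$ lies in $\Omega$. The first lemma says that, in expectation, the noise only raises the gradient bound from $\theta$ to $\Theta$.

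\begin{lemma}\label{lem:step}
Let Assumptions \ref{A2}--\ref{A4} and (\ref{eq:par}) hold. Then for all $u\in\Omega$,
\begin{equation}\label{eq:step}
\alpha_t\langle g_t^i,y_t^i-u\rangle+\E_t D(u,x_{t+1}^i)\le D(u,y_t^i)+\frac{\alpha_t^2\Theta^2}{2\omega}.
\end{equation}
In particular, $\E\|x_{t+1}^i-y_t^i\|\le\alpha_t\Theta/\omega$.
\end{lemma}

\begin{proof}
We drop the indices and write $x^+=x_{t+1}^i$. By the definition of $D$, condition (\ref{eq:opt}) reads
$\alpha\langle g,x^+-u\rangle\le D(u,z)-D(u,x^+)-D(x^+,z)$. With (\ref{eq:D}) we get
\begin{align*}
\alpha\langle g,z-u\rangle+D(u,x^+)
&\le D(u,z)+\alpha\theta\|z-x^+\|-\frac\omega2\|z-x^+\|^2\\
&\le D(u,z)+\frac{\alpha^2\theta^2}{2\omega}.
\end{align*}
Given $X_t$, the vectors $g$ and $y$ are fixed, while $z-y$ is a convex combination of the noises $\xi_t^j$. Thus $\E_tz=y$ and $\E_t\|z-y\|^2\le2d\sigma^2$, and Assumption \ref{A4}(ii) gives $\E_tD(u,z)\le D(u,y)+Md\sigma^2$. This proves (\ref{eq:step}), since $Md\sigma^2+\alpha^2\theta^2/(2\omega)=\alpha^2\Theta^2/(2\omega)$.

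For $u=y$, (\ref{eq:step}) and (\ref{eq:D}) give $\E_t\|x^+-y\|^2\le(\alpha\Theta/\omega)^2$, which implies the last claim. \qed
\end{proof}

The second lemma is deterministic and does not depend on the algorithm.

\begin{lemma}\label{lem:net}
Let Assumption \ref{A1} hold. Then for arbitrary points $x_t^i\in\R^d$, $i\in V$, $1\le t\le T+1$,
\begin{equation}\label{eq:net}
\sum_{t=1}^T\delta_t\le\frac Ba\Big(\Gamma_1+2N\sum_{t=1}^T\sum_i\|x_{t+1}^i-y_t^i\|\Big).
\end{equation}
\end{lemma}

\begin{proof}
Continue the sequence by $x_{t+1}^i=y_t^i$ for $t>T$. At any time $t$, omitted from the notation, the triangle inequality gives
\begin{align*}
\|y^i-y^j\|&\le\sum_{k,l}a_{ik}a_{jl}\|x^k-x^l\|\qquad(i\ne j),\\
\sum_ka_{ik}\|x^k-y^i\|&\le\sum_{k,l}a_{ik}a_{il}\|x^k-x^l\|\qquad(i\in V).
\end{align*}
Add these $N^2$ inequalities. Since the columns of $A(t)$ sum to $1$, the result is
\[
\sum_{i\ne j}\|y_t^i-y_t^j\|+\sum_{i,k}a_{ik}(t)\|x_t^k-y_t^i\|\le\Gamma_t.
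\]
Each $y_t^i$ occurs on the left with total weight $2N-1$. Replacing it by $x_{t+1}^i$, we obtain
\[
\Gamma_{t+1}+L_t\le\Gamma_t+2N\sum_i\|x_{t+1}^i-y_t^i\|,\qquad
L_t:=\sum_{i,k}a_{ik}(t)\|x_t^k-x_{t+1}^i\|.
\]
By telescoping, $\sum_{t\ge1}L_t$ is at most the expression in parentheses in (\ref{eq:net}).

Now fix a block $I$. For every $s\in I$ and $(k,i)\in E(s)$, join the vertices $(k,s)$ and $(i,s+1)$ by an undirected edge of length $\|x_s^k-x_{s+1}^i\|$. This graph is connected: the self-loops link all copies of a node, and $B$-strong connectivity links the nodes. Its total length is at most $a^{-1}\sum_{s\in I}L_s$. The triangle inequality along a simple path from $(i,t)$ to $(j,t)$ therefore gives $\delta_t\le a^{-1}\sum_{s\in I}L_s$ for each of the $B$ times $t\in I$. Summing over these times and over all blocks proves (\ref{eq:net}). \qed
\end{proof}

We can now prove the regret bound.

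\begin{theorem}\label{thm:regret}
Let Assumptions \ref{A1}--\ref{A4} hold. For the algorithm (\ref{eq:alg})--(\ref{eq:par}), every node $i$ and every $T\ge1$,
\[
\E[R_T^i]\le V_1+V_2\sqrt T,
\]
where
\[
V_1=\frac{NB(\beta\eta+\theta)}{a}\,\E[\Gamma_1],\qquad
V_2=\frac{N^2M\eta^2}2+\frac{\Theta^2}\omega+\frac{4N^2B(\beta\eta+\theta)\Theta}{a\omega}.
\]
In particular, the regret grows sublinearly.
\end{theorem}

\begin{proof}
Fix $x\in\Omega$. Since $y_t^j$ is a convex combination of the decisions at time $t$, we have $\|x_t^i-y_t^j\|\le\delta_t$. Hence
\begin{align}
\langle\nabla f_t^j(x_t^i),x_t^i-x\rangle
&=\langle g_t^j,y_t^j-x\rangle+\langle g_t^j,x_t^i-y_t^j\rangle+\langle\nabla f_t^j(x_t^i)-g_t^j,x_t^i-x\rangle\nonumber\\
&\le\langle g_t^j,y_t^j-x\rangle+(\theta+\beta\eta)\delta_t.\label{eq:split}
\end{align}

Let $H_t=\sum_j\E D(x,x_t^j)$, so that $0\le H_t\le NM\eta^2/2$ by (\ref{eq:D}). Assumption \ref{A4}(i) and double stochasticity give $\sum_j\E D(x,y_t^j)\le H_t$. By (\ref{eq:step}) with $u=x$,
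\begin{align}
\sum_{t=1}^T\sum_j\E\langle g_t^j,y_t^j-x\rangle
&\le\sum_{t=1}^T\frac{H_t-H_{t+1}}{\alpha_t}+\frac{N\Theta^2}{2\omega}\sum_{t=1}^T\alpha_t\nonumber\\
&\le\Big(\frac{N^2M\eta^2}2+\frac{\Theta^2}\omega\Big)\sqrt T.\label{eq:local}
\end{align}
In the last step, summation by parts bounds the first sum by $\max_tH_t/\alpha_T$ because $1/\alpha_t$ increases, and $N\sum_{t=1}^T\alpha_t\le2\sqrt T$. The latter bound and Lemmas \ref{lem:step} and \ref{lem:net} also give
\begin{equation}\label{eq:dis}
\sum_{t=1}^T\E[\delta_t]\le\frac Ba\Big(\E[\Gamma_1]+\frac{4N\Theta}\omega\sqrt T\Big).
\end{equation}
Sum (\ref{eq:split}) over $j$ and $t$, take expectations, and insert (\ref{eq:local}) and (\ref{eq:dis}). \qed
\end{proof}

\section{Comparison and Examples}

This section is not needed for Theorem \ref{thm:regret}. It shows that nothing is lost in the constants, apart from two necessary corrections. Let
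\[
n=(N-1)B,\quad C=\frac{2(1+a^{-n})}{1+a^n},\quad\lambda=(1-a^n)^{1/n},\quad K=\frac C{1-\lambda},
\]
and put $U_1=2N^{3/2}\sqrt d\,K(\beta\eta+2\theta)\,\E\|X_1\|$ and
\begin{align*}
U_2(c_1,c_2)={}&\frac{8\sqrt{2N}d\theta^2}{\omega\epsilon}+\frac{2\sqrt N\theta^2}\omega+c_1\frac{M\eta^2}2+\frac{8d^2M\theta^2}{\omega^2\epsilon^2}\\
&+c_2\frac{8\sqrt2d^{3/2}NK\theta(\beta\eta+2\theta)}{\omega\epsilon}+\frac{4\sqrt dNK\theta(\beta\eta+2\theta)}\omega.
\end{align*}
The bound printed in \cite[Theorem 2]{ZL} is $U_1+U_2(1,1)\sqrt T$.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm:regret},
\[
\E[R_T^i]\le U_1+U_2\big(N^2,\sqrt{M/\omega}\,\big)\sqrt T.
\]
\end{corollary}

\begin{proof}
Some row of some $A(t)$ has two positive entries, so $p:=a^n\le a\le1/2$. We have $C=2/p$ and $p=1-\lambda^n\ge n(1-\lambda)(1-p)$. Therefore
\[
K\ge\frac{2n(1-p)}{p^2}\ge\frac{NB}{a^{(N-1)B}}\ge\frac{NB}a.
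\]
Moreover, $\Gamma_1\le2N^{3/2}\|X_1\|$,
\[
\frac{\Theta^2}\omega=\frac{\theta^2}\omega+\frac{8d^2M\theta^2}{\omega^2\epsilon^2},\qquad
\Theta\le\theta+\frac{2\sqrt2\,d\theta}\epsilon\sqrt{\frac M\omega}.
\]
Comparing term by term gives $V_1\le U_1$ and $V_2\le U_2(N^2,\sqrt{M/\omega})$. \qed
\end{proof}

\begin{remark}
The factor $N^2$ is lost in the last display of the proof in \cite{ZL}, where $NM\eta^2/(2\alpha_T)$ is evaluated as $M\eta^2\sqrt T/2$. The factor $\sqrt{M/\omega}$, which equals $1$ in the Euclidean case, is missed through the inequality $\|x_{t+1}^i-z_t^i\|\le\alpha_t\theta/\omega$ in \cite[(11)]{ZL}. That inequality fails with positive probability, since $x_{t+1}^i\in\Omega$ while $z_t^i$ is unbounded.
\end{remark}

The following examples show that a valid bound of the form $U_1+U_2(c_1,c_2)\sqrt T$ needs both factors. In each of them $X_1=0$, so $U_1=0$.

\begin{example}\label{ex1}
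(The factor $N^2$.) Take $d=1$, $\Omega=[0,1]$, $\varphi(x)=x^2/2$, $a_{ij}(t)=1/N$, $a=1/(2N)$ and $\omega=M=\eta=\beta=\epsilon=B=1$. For a given $T$, let $f_t^j(x)=-\theta x$ with $\theta=N/(12\sqrt T)$. Then $\Theta=3\theta$, and Lemma \ref{lem:step} gives by induction $\E[x_t^i]\le3\theta\sum_{s<t}\alpha_s\le1/2$ for $t\le T$. The comparison point $x=1$ yields
\[
\E[R_T^i]\ge\frac{N\theta T}2=\frac{N^2}{24}\sqrt T.
\]
As $T\to\infty$ we have $\theta\to0$ and $U_2(c_1,c_2)\to c_1/2$. Hence $c_1\ge N^2/12$ is necessary, and the printed coefficient fails for every $N\ge4$.
\end{example}

\begin{example}\label{ex2}
(The factor $\sqrt{M/\omega}$.) Here the Bregman projection amplifies the noise. Let $k$ be a large integer, $T=k^6$ and $\ell=\nu/k^2$, where the absolute constant $\nu\in(0,1)$ is chosen below. Take $N=d=3$, write $x=(s,v,w)$, and let
\[
A(t)=\frac13\begin{bmatrix}1&1&1\\1&2&0\\1&0&2\end{bmatrix},\qquad
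\begin{aligned}
\Omega&=[0,\ell]\times\{0\}\times[0,1],\\
\varphi(x)&=\tfrac12\|x\|^2+\tfrac12(s+2kv)^2.
\end{aligned}
\]
With $h(s)=\sin^2(\pi s/\ell)$ and $(m_1,m_2,m_3)=(\frac9{16},\frac12,\frac12)$, define
\[
f_t^j(x)=(m_j+0.02)\mu_tw-\ell\,h(s)\sin(w/\ell),\qquad
\mu_t=\frac{\nu}{16}\sqrt{\frac{3(t-1)}T}.
\]
The assumptions hold with $a=1/4$, $B=\omega=1$, $M=4k^2+2$, $\eta=2$, $\theta=4$ and $\beta=O(1/\ell)$. We take $\epsilon=1$, so that $\sigma_t=8/\sqrt{3t}$ and $\mu_{t+1}=\ell/(2k\sigma_t)$.

The $v$-coordinate of $z_t^j$ is $\sigma_tZ_j$, where $Z_j$ is the average of three independent standard Laplace variables with the weights in row $j$. Its density $\psi_j$ is Lipschitz, and Fourier inversion gives $\psi_j(0)=\frac1{2\pi}\int_\R\prod_l(1+a_{jl}^2\tau^2)^{-1}d\tau=m_j$.

Solving (\ref{eq:alg}), we find that $w_{t+1}^j$ is the $w$-coordinate of $z_t^j-\alpha_tg_t^j$ clipped to $[0,1]$. Likewise $s_{t+1}^j$ is $b+k\sigma_tZ_j$ clipped to $[0,\ell]$, where $b$ is the $s$-coordinate of $z_t^j-\alpha_tg_t^j/2$. Let $W_t=(w_t^1,w_t^2,w_t^3)$. Given $X_t$, the variables $b$, $Z_j$ and $W_{t+1}$ depend on different coordinates of the noise, so they are independent. Also $\E_t|b|\le\ell+2\sigma_t$. Since $h(0)=h(\ell)=0$ and $\int_0^\ell h=\ell/2$,
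\begin{align*}
\E[h(s_{t+1}^j)\mid X_t,W_{t+1}]
&=\frac1{k\sigma_t}\int_0^\ell h(r)\,\E_t\psi_j\Big(\frac{r-b}{k\sigma_t}\Big)dr\\
&=\mu_{t+1}\big(m_j+O(\nu+1/k)\big),
\end{align*}
with an absolute implied constant. We can therefore fix $\nu$ so that, for all large $k$,
\begin{equation}\label{eq:h}
\big|\E[h(s_t^j)\mid W_t]-m_j\mu_t\big|\le0.01\mu_t,\qquad1\le t\le T.
\end{equation}
(For $t=1$ both sides vanish.)

The $w$-coordinate of $g_t^j$ is at least $(m_j+0.02)\mu_t-h(s_t^j)$. By (\ref{eq:h}), its mean given $W_t$ is at least $0.01\mu_t$. Squaring the update of $w$, and using $w_t^l\ge0$ and double stochasticity, we get
\[
\E\|W_{t+1}\|^2\le\E\|W_t\|^2-0.02\,\alpha_t\mu_t\sum_j\E[w_t^j]+O(1/t).
\]
Summing and using $\alpha_t\ge\alpha_T$ gives $\sum_{t=1}^T\mu_t\E[w_t^1]=O(\sqrt T\ln T)$.

Finally, compare $x_t^1=(s,0,w)$ with $x=(0,0,1)$. Since $|\partial_sf_t^j|\le\pi$ and $(1-w)\cos(w/\ell)\ge1-2w/\ell$,
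\[
\sum_j\langle\nabla f_t^j(x_t^1),x_t^1-x\rangle
\ge3h(s)\Big(1-\frac{2w}\ell\Big)-\Big(\frac{25}{16}+0.06\Big)\mu_t-3\pi\ell.
\]
By (\ref{eq:h}), the mean of the right side is at least $0.035\mu_t-6\mu_t\E[w_t^1]/\ell-3\pi\ell$. Summing over $t$ gives $\E[R_T^1]\ge ck^6-O(k^5\ln k)$ with an absolute constant $c>0$. On the other hand, $U_2(N^2,c_2)\sqrt T=O((1+c_2)k^5)$. Hence, even with $c_1=N^2$, the factor $c_2$ must be at least of order $k$, which is the order of $\sqrt{M/\omega}$.
\end{example}

\section{Conclusion}

The $O(\sqrt T)$ regret bound of Zhou and Li follows from two telescoping sums, one of Bregman divergences and one of pairwise distances. The proof needs no convergence theory for products of stochastic matrices. It gives polynomial network constants and recovers the original bound with two necessary corrections. Since Lemma \ref{lem:net} holds for arbitrary sequences, and its proof works in any norm, it can also be used for other algorithms that perturb a doubly stochastic averaging step.

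\end{document}
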